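# Green Simulation without Likelihood Ratios: Near-Optimal Reuse of Seeds under a Covariance Bound

Claude

*Autonomous unpublished manuscript*

We study repeated experiments with a black-box simulation model. Each experiment must estimate the expected output at a newly revealed state, to within a prescribed mean squared error. The response surface is arbitrary, and the states may form any sequence that does not depend on the simulation output. We assume a known upper bound on the covariance of the output under common random numbers.

We give an unbiased procedure that simulates only at the current state and chooses which seeds to use there. At every time, its expected total number of replications is at most 8 times the worst-case cost of any black-box procedure with the same accuracy guarantee. The competitor may know all future states, simulate anywhere, adapt to its output, and be biased. The factor can be reduced to 4 in the limit of small tolerances, and no procedure confined to the current state can guarantee a factor below 3.

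We also show that the canonical Monte Carlo rate is attainable uniformly over state sequences exactly when a Gaussian field with the bounding covariance has finite mean squared norm in a reproducing kernel Hilbert space with bounded kernel. If we know only such a space for the sample paths, a second procedure has cumulative mean squared error $O(\log n)$ over $n$ experiments, at a bounded expected cost per experiment.

Additional Key Words and Phrases: Common random numbers, stochastic kriging, multilevel Monte Carlo, competitive analysis

## 1 INTRODUCTION

Suppose that one simulation model is consulted again and again, each time with updated inputs. Feng and Staum (2017) proposed to treat the output of these experiments as an asset, and called this *green simulation*. They proved that likelihood ratio (LR) estimators at a fixed target state attain the canonical rate, with variance inversely proportional to the budget of all experiments so far. Their theorem assumes an ergodic state process, an integrability condition, and inputs that affect only a likelihood that can be evaluated.

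For other models they proposed stochastic kriging, without a convergence theorem. They also asked how a new experiment should be designed in view of the stored output and of the questions that may come later.

This article addresses the two problems together. For a black-box model, the resource to reuse is the *seed*, together with what has been learned about the output that it produces. We determine how much seed reuse can save, and we give a rule that obtains the saving, up to a universal constant, without any forecast of future questions.

### 1.1 Settings

The model produces the output $G(x,U)$ from a state $x$ and a random seed $U$. In the $n$th experiment we are given a state $x_n$ and a tolerance $\epsilon_n>0$. We must estimate $\mu(x_n)=\mathbb{E}G(x_n,U)$ with mean squared error (MSE) at most $\epsilon_n^2$.

The state may change contract terms, initial conditions, or any other part of the simulation logic. It may drift away forever, as asset prices do. Our measure of cost is the expected number of replications, meaning evaluations of $G$. We do not count the linear algebra needed to combine them.

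### 1.2 Contributions

Let $K$ be the known bound on the covariance matrix of $G(x_1,U),\dots,G(x_n,U)$, and let $D_n$ be the number of distinct states among $x_1,\dots,x_n$. With $W=\operatorname{diag}(w)$, define

$$\mathcal N_n=\max_{w\ge 0,\;w\neq0}\frac{\big(\operatorname{tr}(W^{1/2}KW^{1/2})^{1/2}\big)^2}{\sum_{i\le n}w_i\epsilon_i^2}. \tag{1}$$

Our results are as follows.

- **Optimal cost.** With all questions known in advance, the least worst-case cost lies between $\max\{\mathcal N_n,D_n\}$ and $(\sqrt{\mathcal N_n}+\sqrt{D_n})^2$ (Theorem 4.3).
- **Optimality without foresight.** For any integer $m\ge1$, an explicit procedure that simulates only at the current state costs at most $4(1+1/m)\mathcal N_n+mD_n$, for every $n$ and every sequence (Theorem 4.4). This is the main result. No such procedure can replace the constant 4 by one below 3 (Theorem 4.5).
- **Convergence.** One condition on the covariance bound is necessary and sufficient for the canonical rate at the current state, uniformly over sequences, when unused budget carries over (Theorem 5.1). Corollary 5.2 and Theorem 5.3 treat a fixed expected budget per experiment. None of these results assumes ergodicity.

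### 1.3 Literature Review

The closest work in green simulation is that of Feng and Staum (2021). They use idle computing time to build databases of output under common random numbers, which later serve as control variates. Feng and Song (2020) and Beh and Morio (2026) optimize LR designs for a collection of targets known in advance. Chen et al. (2012) found that using the same seeds at all design points harms prediction by stochastic kriging (Ankenman et al. 2010). In our design, different seeds are used at very different numbers of states.

The benefit of such partial overlap is well known. It underlies rotation sampling in repeated surveys (Patterson 1950), multilevel parametric integration and metamodeling (Heinrich 2001; Rosenbaum and Staum 2017), and randomized multilevel estimation (Rhee and Glynn 2015). For a general covariance matrix, Schaden and Ullmann (2020) and Croci et al. (2023) optimize best linear unbiased estimators by numerically allocating samples among subsets of a given list of models. To our knowledge, neither the identification of (1) as the first-order optimal cost nor a constant-factor guarantee for states arriving one at a time has appeared before.

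We borrow several tools. The sampling probabilities in Section 2 are online ridge leverage scores (Cohen et al. 2016). Inequality (7) is the trace inequality behind adaptive gradient methods (Duchi et al. 2011). The determinantal identity in the proof of Theorem 4.3 appears in Dereziński et al. (2020). Trace formulas and factorizations like those in Lemma 4.1 are familiar in differential privacy (Li and Miklau 2013; Edmonds et al. 2020), as is the Toeplitz square root used for (9) (Fichtenberger et al. 2023).

## 2 GREEN SIMULATION VIA SEED REUSE

We take the state space $\mathcal X$ to be countable, as the set of machine-representable inputs is. This avoids questions of measurability. We make the following assumptions.

- (A1) The seeds $U_1,U_2,\dots$ are independent and identically distributed. A replication evaluates $G(x,U_j)$ for a state $x$ and an index $j$ chosen by the procedure. The procedure observes only outputs.
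- (A2) There is a known positive semidefinite kernel $k$ such that, for all finite families of states $y_i$ and real numbers $a_i$,
$$\operatorname{Var}\Big(\sum_i a_iG(y_i,U)\Big)\le\sum_{i,l}a_ia_lk(y_i,y_l).$$
- (A3) The states and tolerances are independent of the seeds and of the procedure's own randomization. Unless stated otherwise, we condition on them.

Assumption (A1) is what we mean by a black box. It excludes methods that look inside the seed, such as LR and quasi-Monte Carlo methods. Assumption (A2) restricts only the noise and says nothing about $\mu$. Assumption (A3) suits states observed in a market, but excludes states chosen by an optimizer in response to earlier estimates.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$, with inner product written $f^\top h$. Put $c_i=k(\cdot,x_i)$, so that $c_i^\top f=f(x_i)$. For the analysis, fix $n$ and let $\mathcal H_n$ be the span of $c_1,\dots,c_n$.

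We set aside $m\ge1$ *anchor* seeds, which are simulated at every new state. Let $\bar G$ be the average of their outputs, and put $\theta=1+1/m$. For any other seed, define the centered path $g=G(\cdot,U)-\bar G$. By (A2),

$$\mathbb E\Big(\sum_i a_ig(x_i)\Big)^2\le\theta\,\Big\|\sum_i a_ic_i\Big\|^2 .$$

Thus $g$ almost surely respects every linear relation among the $c_i$. It therefore agrees on $x_1,\dots,x_n$ with a unique element of $\mathcal H_n$, which we also call $g$, and

$$\mathbb E(y^\top g)^2\le\theta\|y\|^2\qquad\text{for all }y\in\mathcal H_n. \tag{2}$$

### 2.1 A Metamodel for One Seed

Each experiment $i$ has a weight $w_i\ge0$, to be chosen in Section 3. Each seed other than the anchors has a label $z>0$. Define

$$T_i=\sum_{l\le i}w_lc_lc_l^\top,\qquad B_i=(I+zT_i)^{-1},\qquad \sigma_i=c_i^\top B_{i-1}c_i,\qquad p_i(z)=\frac{zw_i\sigma_i}{1+zw_i\sigma_i}.$$

The operator $B_i$ represents the posterior covariance of stochastic kriging with kernel $k$ and noise variances $1/(zw_l)$.

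The seed carries a metamodel $\hat g_i$ of its own centered path, starting from $\hat g_0=0$. In experiment $i$, we toss an independent coin with success probability $p_i(z)$. On failure, $\hat g_i=\hat g_{i-1}$. On success, we simulate the seed at $x_i$ and set

$$\hat g_i=\hat g_{i-1}+\frac{B_{i-1}c_i}{\sigma_i}\big(g(x_i)-\hat g_{i-1}(x_i)\big). \tag{3}$$

Hence $\hat g_i=M_ig$ for a random operator $M_i$ that is independent of $g$. Although $M_i$ need not be an orthogonal projection, its first two moments agree as if it were one.

**Proposition 2.1.** *For every $z>0$ and every $i$, $\;\mathbb EM_i=\mathbb E[M_iM_i^\top]=I-B_i$.*

*Proof.* Put $\bar M_i=I-M_i$. We show by induction that $\mathbb E\bar M_i=\mathbb E[\bar M_i\bar M_i^\top]=B_i$. This holds for $i=0$, and nothing changes in a step with $p_i=0$.

Otherwise, let $u=B_{i-1}c_i/\sigma_i$ and let $\xi$ indicate success. Then $\bar M_i=(I-\xi uc_i^\top)\bar M_{i-1}$. The Sherman–Morrison formula gives

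$$B_i=B_{i-1}-p_i\sigma_iuu^\top. \tag{4}$$

Since $\xi$ is independent of $\bar M_{i-1}$, we have $\mathbb E\bar M_i=B_{i-1}-p_iuc_i^\top B_{i-1}=B_i$. Likewise,

$$\mathbb E[\bar M_i\bar M_i^\top]=B_{i-1}-2p_i\sigma_iuu^\top+p_i\,u(c_i^\top B_{i-1}c_i)u^\top=B_i .$$

Finally, $\mathbb E[M_iM_i^\top]=I-2B_i+B_i$. □

### 2.2 The Seed Reuse Estimator

Let the labels form a Poisson process on $(0,\infty)$ with intensity $\Lambda(dz)=\pi^{-1}z^{-3/2}dz$, with an independent seed attached to each label. We choose this intensity because, for $\lambda\ge0$,

$$\int\frac{z}{1+z\lambda}\,\Lambda(dz)=\lambda^{-1/2},\qquad\int\log(1+z\lambda)\,\Lambda(dz)=2\lambda^{1/2}. \tag{5}$$

In particular, $\int(I-B_i)\,\Lambda(dz)=T_i^{1/2}$. For a positive semidefinite $T$, define

$$v(T,c)=\int z\,c^\top(I+zT)^{-1}c\;\Lambda(dz).$$

By (5), this equals $c^\top T^{-1/2}c$ if $c$ is in the range of $T$, and it is infinite otherwise. Negative powers are always taken on the range. Write $v_i=v(T_i,c_i)$, which is finite whenever $w_i>0$.

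The *seed reuse (SR) estimator* is

$$\hat\mu_i=\bar G(x_i)+\big(T_i^{-1/2}c_i\big)^\top\sum_{\text{seeds}}\hat g_i . \tag{6}$$

Every vector in (3) and (6) lies in the span of $c_1,\dots,c_i$, so no future state is needed.

**Proposition 2.2.** *Suppose that (A1)–(A3) hold and that $v_1,\dots,v_n$ are finite. Then $\mathbb E\hat\mu_i=\mu(x_i)$ and $\operatorname{Var}\hat\mu_i\le\theta v_i$. Apart from the anchors, the number of replications in experiment $i$ is Poisson with mean $w_iv_i$, and*

$$\sum_{i\le n}w_iv_i\le2\operatorname{tr}T_n^{1/2}. \tag{7}$$

*Proof.* By (4), $p_i(z)=zw_ic_i^\top B_ic_i$. The seeds simulated in experiment $i$ are a thinning of the Poisson process, so their number is Poisson with mean $\int p_i\,d\Lambda=w_iv_i$. Moreover,

$$p_i(z)\le\log(1+zw_i\sigma_i)=\log\det(I+zT_i)-\log\det(I+zT_{i-1}).$$

Summing over $i$ and integrating by means of (5) proves (7).

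Only seeds that have been simulated contribute to (6), and their total intensity is finite. Given the anchors, the second term of (6) is therefore compound Poisson. Put $y=T_i^{-1/2}c_i$. By Proposition 2.1, its conditional mean is

$$y^\top T_i^{1/2}\,\mathbb E[g\mid\text{anchors}]=\mu(x_i)-\bar G(x_i).$$

Thus $\hat\mu_i$ is unbiased given the anchors, and its variance is the expectation of its conditional variance. By (2) and Proposition 2.1,

$$\operatorname{Var}\hat\mu_i=\int\mathbb E(y^\top M_ig)^2\,d\Lambda\le\theta\int\mathbb E\|M_i^\top y\|^2\,d\Lambda=\theta\,y^\top T_i^{1/2}y=\theta v_i.\qquad\square$$

## 3 A GREEN ALGORITHM FOR THE SEED REUSE ESTIMATOR

The function $w\mapsto v(T_{n-1}+wc_nc_n^\top,c_n)$ is continuous with values in $[0,\infty]$, nonincreasing, and at most $\|c_n\|/\sqrt w$. Hence there is a smallest $w_n\ge0$ such that $\theta v_n\le\epsilon_n^2$. This weight satisfies

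$$w_n\epsilon_n^2=\theta w_nv_n. \tag{8}$$

Algorithm 1 uses it, and generates each seed only when that seed is first needed.

**ALGORITHM 1: The SR estimator in the $n$th experiment**

1. Observe $x_n$ and $\epsilon_n$. If $x_n$ is new, simulate the anchors there.
2. Find the smallest $w_n\ge0$ such that $\theta v_n\le\epsilon_n^2$.
3. For each stored seed, with probability $p_n(z)$, simulate it at $x_n$ and apply (3).
4. Draw labels from a Poisson process with the finite intensity $p_n(z)\prod_{i<n}(1-p_i(z))\,\Lambda(dz)$. Give each label a new seed and the zero metamodel, simulate at $x_n$, apply (3), and store the result.
5. Output (6).

The overhead consists of linear algebra with $n\times n$ matrices, a one-dimensional search, and one-dimensional sampling. If the stored output already suffices, then $w_n=0$ and only the anchors are simulated.

## 4 OPTIMALITY OF THE GREEN DESIGN

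We compare Algorithm 1 with procedures that are told all $n$ states and tolerances at the outset. Subject to (A1), they may simulate at any states with any seeds, randomize, adapt to their output, postpone every answer to the end, and use any estimator.

Call a procedure *valid* if it meets all $n$ tolerances for every model satisfying (A2). Its *cost* is the supremum over these models of its expected number of replications. Let $\mathrm{OPT}_n$ be the infimum of the costs of valid procedures.

### 4.1 The Cost with Foresight

Write $T_w=\sum_{i\le n}w_ic_ic_i^\top$. This operator has the same nonzero eigenvalues as $W^{1/2}KW^{1/2}$, where $K=[k(x_i,x_l)]$. Optimizing over the scale of $w$ shows that (1) is equivalent to

$$\mathcal N_n=\max_{w\ge0}\Big\{2\operatorname{tr}T_w^{1/2}-\sum_iw_i\epsilon_i^2\Big\}.$$

This maximum is attained, because the objective is continuous and tends to $-\infty$ as $w$ grows.

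**Lemma 4.1.** *(a) A maximizer $w$ satisfies $\operatorname{tr}T_w^{1/2}=\mathcal N_n$ and $v(T_w,c_i)\le\epsilon_i^2$ for all $i$.*

*(b) $\mathcal N_n$ is the minimum of the squared Frobenius norm $\|R\|_F^2$ over factorizations $K=(LR)(LR)^\top$ in which the $i$th row of $L$ has norm at most $\epsilon_i$.*

*Proof.* Optimality under scaling gives $\operatorname{tr}T_w^{1/2}=\sum_iw_i\epsilon_i^2=\mathcal N_n$. By (5), $2\operatorname{tr}T_w^{1/2}=\int\log\det(I+zT_w)\,\Lambda(dz)$. By monotone convergence, its right derivative in $w_i$ is $v(T_w,c_i)$. At a maximizer this is at most $\epsilon_i^2$, which proves (a).

For any $w$ and any factorization as in (b), $\operatorname{tr}T_w^{1/2}$ is the nuclear norm of $W^{1/2}LR$. It is thus at most $\|W^{1/2}L\|_F\|R\|_F$, and (1) gives $\mathcal N_n\le\|R\|_F^2$. For equality, take $w$ as in (a), $R=T_w^{1/4}$, and $L$ with rows $(T_w^{-1/4}c_i)^\top$. □

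For example, let $k(x,y)=\min(x,y)$, with states in $[0,\bar x]$ and all tolerances equal to $\epsilon$. Sort the states and let $\delta$ be the vector of successive gaps, starting from 0. Let $P$ be the lower triangular Toeplitz matrix formed from the coefficients $\binom{2j}{j}4^{-j}$ of $(1-t)^{-1/2}$. Then $P^2$ is the lower triangular matrix of ones, so $K=P^2\operatorname{diag}(\delta)(P^2)^\top$.

For $j\ge1$ the coefficients are at most $(\pi j)^{-1/2}$. The rows and columns of $P$ therefore have squared norm at most $\gamma_n=1+(1+\log n)/\pi$, and Lemma 4.1(b) gives

$$\mathcal N_n\le\bar x\,\gamma_n^2/\epsilon^2. \tag{9}$$

For lower bounds, consider a random model $G(\cdot,U_j)=\mu+Z_j$. Here $\mu,Z_1,Z_2,\dots$ are independent centered Gaussian fields, $\mu$ has covariance $\tau k$, and each $Z_j$ has covariance $k$. Every realization of $\mu$ gives a model satisfying (A2).

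Let $P_{j,i}$ be the orthogonal projection in $\mathcal H$ onto the span of the functions $k(\cdot,x)$, over the states $x$ at which seed $j$ was simulated before answer $i$. Put $J_i=\sum_jP_{j,i}$.

**Lemma 4.2.** *For a valid procedure of finite cost applied to this random model, and for every $y\in\mathcal H$,*

$$\epsilon_i^2\ge2y^\top c_i-\mathbb E[y^\top J_iy]-\|y\|^2/\tau .$$

*Proof.* First suppose that the list of replications is fixed. The posterior variance of $\mu(x_i)$ is then the least MSE of a linear estimator $\sum_{j,x}a_{jx}G(x,U_j)$. Put $u_j=\sum_xa_{jx}k(\cdot,x)$, which lies in the range of $P_{j,i}$. The MSE equals

$$\tau\Big\|c_i-\sum_ju_j\Big\|^2+\sum_j\|u_j\|^2 .$$

The first term is at least $2y^\top(c_i-\sum_ju_j)-\|y\|^2/\tau$. Also $\|u_j\|^2\ge2y^\top u_j-\|P_{j,i}y\|^2$. Hence the posterior variance is at least $2y^\top c_i-y^\top J_iy-\|y\|^2/\tau$.

An adaptive procedure has countably many possible finite lists. The event that it uses a given list, and its answer on that event, depend only on the outputs in that list and on independent randomization. The posterior variance for a fixed list is nonrandom. Thus the MSE given the event is at least that variance. Averaging over lists and using validity completes the proof. □

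**Theorem 4.3.** *Under (A1)–(A3),*

$$\max\{\mathcal N_n,D_n\}\le\mathrm{OPT}_n\le\big(\sqrt{\mathcal N_n}+\sqrt{D_n}\big)^2 .$$

*Proof.* Consider a valid procedure of finite cost $N$, and any $w\ge0$. For each $i$ with $w_i>0$, apply Lemma 4.2 with $y_i=T_w^{-1/2}c_i$, multiply by $w_i$, and sum.

We have $\sum_iw_iy_i^\top c_i=\operatorname{tr}T_w^{1/2}$, and $\sum_iw_iy_iy_i^\top$ is an orthogonal projection. Each $J_i$ is dominated by the corresponding operator $J$ for the complete list of replications, and $\operatorname{tr}J$ is at most the length of that list. Therefore

$$\sum_iw_i\epsilon_i^2\ge2\operatorname{tr}T_w^{1/2}-N-n/\tau .$$

Letting $\tau\to\infty$ gives $N\ge\mathcal N_n$.

Next take a model without noise in which the values $\mu(x)$ are independent centered normals of variance $\tau$. The probability that $x_i$ is never simulated is at most $\epsilon_i^2/\tau$. Letting $\tau\to\infty$ gives $N\ge D_n$.

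For the upper bound, let $w$ be $\theta^2$ times the maximizer in Lemma 4.1(a), and write $T=T_w$. Then $\operatorname{tr}T^{1/2}=\theta\mathcal N_n$ and $\theta v(T,c_i)\le\epsilon_i^2$. Use anchors and labels as in Section 2. Simulate a seed with label $z$ on a random set $S\subset\{1,\dots,n\}$, chosen with probability proportional to the Gram determinant $d_S$ of the vectors $\sqrt{zw_i}\,c_i$, $i\in S$. Let $P_S$ be the orthogonal projection onto their span. The outputs determine $P_Sg$.

By the Cauchy–Binet formula, $\sum_Sd_S=\det(I+zT)$. Adjoining one more vector $y$ gives

$$\sum_Sd_S\|(I-P_S)y\|^2=\det(I+zT+yy^\top)-\det(I+zT)=\det(I+zT)\;y^\top(I+zT)^{-1}y .$$

Thus $\mathbb EP_S=\mathbb E[P_SP_S^\top]=I-(I+zT)^{-1}$. The proof of Proposition 2.2 now shows that

$$\bar G(x_i)+(T^{-1/2}c_i)^\top\sum_{\text{seeds}}P_Sg$$

is unbiased, with variance at most $\theta v(T,c_i)\le\epsilon_i^2$.

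Almost surely $|S|=\operatorname{tr}P_S$, so the cost is $\operatorname{tr}T^{1/2}+mD_n=\theta\mathcal N_n+mD_n$. Take $m=\max\{1,\lceil\sqrt{\mathcal N_n/D_n}\rceil\}$. □

### 4.2 The Cost without Foresight

**Theorem 4.4.** *Under (A1)–(A3), for every sequence of states and tolerances, Algorithm 1 is unbiased and valid. For every $n$, its expected number of replications in the first $n$ experiments is at most*

$$4(1+1/m)\,\mathcal N_n+mD_n .$$

*With $m=2$, this is at most $8\,\mathrm{OPT}_n$.*

*Proof.* Unbiasedness and validity follow from Proposition 2.2. The anchors cost $mD_n$, and the other seeds cost $\rho=\sum_{i\le n}w_iv_i$. Suppose that $\rho>0$, and insert the algorithm's own weights into (1). By (7) and (8),

$$\mathcal N_n\ge\frac{(\operatorname{tr}T_n^{1/2})^2}{\sum_iw_i\epsilon_i^2}\ge\frac{(\rho/2)^2}{\theta\rho}=\frac{\rho}{4\theta}.$$

For $m=2$, Theorem 4.3 gives $6\mathcal N_n+2D_n\le8\,\mathrm{OPT}_n$. □

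If all tolerances are multiplied by $t$, then $\mathcal N_n$ is multiplied by $t^{-2}$. Provided that $K\neq0$, the choice $m=\lceil1/t\rceil$ therefore makes the ratio to $\mathrm{OPT}_n$ at most $4+o(1)$ as $t\to0$. Most of this factor is unavoidable.

**Theorem 4.5.** *Let $\mathcal X=\{1,2,\dots\}$, $k(x,y)=\min(x,y)$, $x_i=i$, and $\epsilon_i=\epsilon\le1$. Suppose that a valid procedure simulates only at the current state and answers each question before the next experiment. Then its cost through experiment $n$ is at least $(3-o(1))\,\mathrm{OPT}_n$ as $n\to\infty$, uniformly in $\epsilon$.*

*Proof.* Here $\|f\|^2=\sum_x(f(x)-f(x-1))^2$, with $f(0)=0$. If a seed has been simulated at $b_1<\dots<b_q$, its projection $P$ satisfies

$$\|Pf\|^2=\sum_{l\le q}\frac{(f(b_l)-f(b_{l-1}))^2}{b_l-b_{l-1}},\qquad b_0=0 .$$

The states increase, so each replication appends at most one interval $(a,b]$ to such a sum, and no interval is later divided.

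Let $f_i(x)=\log(i+1)-\log(i+1-\min(x,i))$. An interval $(a,b]$ of length $h$ enters $J_i$ only for $i\ge b$. Its total contribution to $\sum_{i\le n}f_i^\top J_if_i$ is therefore at most

$$\frac1h\sum_{j\ge1}\log^2\Big(1+\frac hj\Big)\le\int_0^\infty\log^2\Big(1+\frac1u\Big)du=\frac{\pi^2}{3}.$$

Let $N$ be the cost, which we may assume finite. Apply Lemma 4.2 with $y=\alpha f_i$, sum over $i$, and let $\tau\to\infty$. This gives

$$n\epsilon^2\ge2\alpha\log((n+1)!)-\alpha^2\pi^2N/3\qquad\text{for all }\alpha .$$

Hence

$$N\ge\frac{3\log^2((n+1)!)}{\pi^2n\epsilon^2}=(3-o(1))\frac{n\log^2n}{\pi^2\epsilon^2}.$$

By (9) and Theorem 4.3, $\mathrm{OPT}_n\le n(\gamma_n+1)^2/\epsilon^2=(1+o(1))\,n\log^2n/(\pi^2\epsilon^2)$. □

When no kernel is known, the anchors can supply one. Their sample covariance on the states seen so far is available in every experiment. The accuracy guarantee then becomes asymptotic in $m$.

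**Corollary 4.6.** *Assume (A1) and (A3). Fix $n$ distinct states at which the outputs have a finite, nonsingular covariance matrix $C$. Run Algorithm 1 with $K$ replaced by the unbiased sample covariance $\hat K$ of $m\ge2$ anchors. Its expected cost is at most $4\theta\mathcal N_n+mn$, where $\mathcal N_n$ is computed from $C$.*

*Given anchors for which $\hat K$ is nonsingular, $\hat\mu_i$ is unbiased and has MSE at most $\Theta_m\epsilon_i^2$. Here $\Theta_m$ does not depend on the tolerances. Almost surely, $\hat K$ is nonsingular for all large $m$ and $\Theta_m\to1$.*

*Proof.* Take an optimal factorization of $C$ as constructed in Lemma 4.1(b), so that $L$ is square and invertible. By the same lemma, the value of (1) for $\hat K$ is at most $\operatorname{tr}(L^{-1}\hat KL^{-\top})$, whose expectation is $\mathcal N_n$. The cost bound of Theorem 4.4 applies conditionally on the anchors, because its proof does not involve the other outputs.

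Let $e$ be the vector with entries $\mu(x_i)-\bar G(x_i)$, and let $\Theta_m$ be the largest eigenvalue of $\hat K^{-1}(C+ee^\top)$. Given the anchors, (2) holds with $\Theta_m$ in place of $\theta$. The proof of Proposition 2.2 gives conditional unbiasedness and MSE at most $\Theta_mv_i\le\Theta_m\epsilon_i^2$. The last claim follows from the strong law of large numbers. □

## 5 CONVERGENCE OF SEED REUSE ESTIMATORS

For a distribution $\nu$ on $\mathcal X$ with $\int k(x,x)\,d\nu<\infty$, define

$$T_\nu=\int k(\cdot,x)k(\cdot,x)^\top d\nu(x),\qquad\Gamma_\nu=\big(\operatorname{tr}T_\nu^{1/2}\big)^2 .$$

Let $\Gamma$ be the supremum of $\Gamma_\nu$ over finitely supported $\nu$. We exclude the trivial case $k=0$. The next theorem shows that $\Gamma$ plays the role that the variance plays in a single experiment.

**Theorem 5.1.** *Assume (A1)–(A3).*

*(a) Suppose that $\Gamma<\infty$ and $r>1$. Along every state sequence, Algorithm 1 with $m=1$ and $\epsilon_n^2=8\Gamma/(n(r-1))$ has*
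$$\mathbb E\big(\hat\mu_n-\mu(x_n)\big)^2\le\frac{8\Gamma}{n(r-1)}$$
*for every $n$. Its expected number of replications in the first $n$ experiments is at most $nr$.*

*(b) Conversely, suppose that the tolerances $\epsilon_i^2=b/i$ give $\mathrm{OPT}_n\le nr$ for every $n$ and every state sequence. Then $\Gamma\le2br$.*

*(c) Let $Z$ be a centered Gaussian field with covariance $k$. Then $\Gamma=\min\mathbb E\|Z\|_{k_0}^2$, where the minimum is over kernels with $\sup_xk_0(x,x)\le1$. The RKHS norm $\|\cdot\|_{k_0}$ is taken to be infinite outside the space.*

*Proof.* For (a), the tolerances decrease, so (1) gives $\mathcal N_n\le\Gamma/\epsilon_n^2$. Theorem 4.4 bounds the cost by $8\Gamma/\epsilon_n^2+n=nr$.

For (b), let $\nu$ have $q$ support points. Take $n=2q$, let the last $q$ states be these points, and use their probabilities as the only nonzero weights in (1). Theorem 4.3 gives $2qr\ge\Gamma_\nu q/b$.

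For (c), suppose that $\mathbb E\|Z\|_{k_0}^2<\infty$. On a finite set of states, write the matrix of $k_0$ as $LL^\top$. The rows of $L$ have norm at most 1, and on this set $Z=L\zeta$ with $\|\zeta\|\le\|Z\|_{k_0}$. Lemma 4.1(b), with unit tolerances and $RR^\top=\mathbb E\zeta\zeta^\top$, gives $\Gamma\le\mathbb E\|Z\|_{k_0}^2$.

Now suppose that $\Gamma<\infty$, and enumerate $\mathcal X$. On the first $n$ states, with unit tolerances, take an optimal factorization and put $k_n=LL^\top$. The restriction of $Z$ has the law of $LR\eta$ for a standard normal vector $\eta$, so $\mathbb E\|Z\|_{k_n}^2\le\|R\|_F^2\le\Gamma$. A subsequence of the $k_n$ converges pointwise to a kernel $k_0$ with diagonal at most 1. Recall that

$$\|f\|_{k_0}^2=\sup_a\Big\{2\sum_xa_xf(x)-\sum_{x,y}a_xa_yk_0(x,y)\Big\},$$

where $a$ is finitely supported. Hence $\|Z\|_{k_0}^2\le\liminf\|Z\|_{k_n}^2$ along the subsequence, and Fatou's lemma completes the proof. □

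Theorem 5.1(a) lets unused budget carry over. For stationary states, a fixed expected budget per experiment suffices, and only the marginal distribution enters the condition.

**Corollary 5.2.** *Assume (A1)–(A3), and let the states form a stationary process with marginal distribution $\nu$, where $\Gamma_\nu<\infty$. Use the weights $w_i=\beta i$ for any $\beta>0$. Averaged over the states, the expected number of replications in each experiment is at most $m+4\sqrt{\beta\Gamma_\nu}$, and*

$$\mathbb E\big(\hat\mu_n-\mu(x_n)\big)^2\le\frac{4\theta}{n}\sqrt{\Gamma_\nu/\beta}.$$

*Proof.* Let $A_j=\sum_{i\le j}c_ic_i^\top$ and $\phi_j=\mathbb E\,v(A_j,c_j)$. Since $v$ is nonincreasing in its first argument, stationarity makes $\phi_j$ nonincreasing. Let $(e_l)$ be an orthonormal eigenbasis of $T_\nu$. By (7) with unit weights and Jensen's inequality,

$$q\phi_q\le2\,\mathbb E\operatorname{tr}A_q^{1/2}\le2\sum_l\mathbb E\,(e_l^\top A_qe_l)^{1/2}\le2\sqrt{q\Gamma_\nu}.$$

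The last $q=\lceil n/2\rceil$ weights in $T_n$ are at least $\beta n/2$. Therefore

$$\mathbb Ev_n\le(\beta n/2)^{-1/2}\phi_q\le\frac4n\sqrt{\Gamma_\nu/\beta}.$$

Now apply Proposition 2.2. □

An analyst may know a smoothness class for the sample paths without knowing a covariance bound for which $\Gamma<\infty$. Our last theorem requires only a space like the one in Theorem 5.1(c). It bounds the expected budget of every experiment along every sequence. Its conclusion is cumulative: errors of the canonical order $1/i$ sum to order $\log n$.

**Theorem 5.3.** *Assume (A1) and (A3). Let $k_0$ be a known kernel with $\sup_xk_0(x,x)\le1$, and suppose that $b=\mathbb E\|G(\cdot,U)\|_{k_0}^2<\infty$. For each integer $m\ge1$ there is an unbiased procedure, not depending on $b$, that simulates only at the current state and uses at most $62m$ expected replications in each experiment. Along every state sequence, it satisfies*

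$$\sum_{i\le n}\mathbb E\big(\hat\mu_i-\mu(x_i)\big)^2\le\frac bm\big(16\lceil\log_2n\rceil+20\big)\qquad\text{for all }n .$$

*Proof.* In this proof, $c_i=k_0(\cdot,x_i)$, $A_i=\sum_{l\le i}c_lc_l^\top$, and $g=G(\cdot,U)$.

*A metamodel at scale $s\ge4$.* Define

$$Q_i=\tfrac14A_i+s^2(A_i+sI)^{-1},\qquad h_i=A_i(A_i+sI)^{-1}c_i,\qquad p_i=4h_i^\top Q_i^{-1}h_i .$$

Since $(t-1)/4+1/t\ge t/5$ for $t\ge1$, we have $Q_i\succeq(A_i+sI)/5$. Consequently,

$$p_i\le20\,c_i^\top A_i^2(A_i+sI)^{-3}c_i\le\frac{80}{27s}<1. \tag{10}$$

Start from $\hat g_0=0$, and let $e_i=g(x_i)-\hat g_{i-1}(x_i)$. With probability $p_i$, simulate at $x_i$ and add $p_i^{-1}e_iQ_i^{-1}h_i$ to the metamodel. Otherwise leave it unchanged.

Because $c_i-h_i=s(A_i+sI)^{-1}c_i$, the Sherman–Morrison formula gives

$$Q_i-Q_{i-1}\preceq\tfrac14c_ic_i^\top-(c_i-h_i)(c_i-h_i)^\top .$$

Write $\Delta_i=g-\hat g_i$ and $d_i=h_i^\top\Delta_{i-1}$. Given $g$ and the earlier coins, the expectation of $\Delta_i^\top Q_i\Delta_i-\Delta_{i-1}^\top Q_{i-1}\Delta_{i-1}$ is at most

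$$\big[\tfrac14e_i^2-(e_i-d_i)^2\big]+\big[-2e_id_i+\tfrac14e_i^2\big]\le-\tfrac12e_i^2 .$$

The first bracket accounts for the change in $Q$, and the second for the update. Since $Q_0=sI$ and $Q_i\succeq sI/5$, we obtain $\sum_i\mathbb Ee_i^2\le2sb$ and $\mathbb E\|\Delta_i\|^2\le5b$. Hence

$$\sum_{i\le n}\mathbb Ee_i^2\le b\min\{2s,5n\}. \tag{11}$$

Also $\mathbb E\Delta_i=(I-Q_i^{-1}h_ic_i^\top)\mathbb E\Delta_{i-1}$ and $\|Q_i^{-1}h_i\|\le5/s$. So for each fixed $i$, $\mathbb Ee_i\to\mu(x_i)$ as $s\to\infty$.

*Combining the scales.* Let $e_i^{(\ell)}$ be the error at scale $s_\ell=2^{\ell+1}$ for $\ell\ge1$, and put $e_i^{(0)}=0$. Level $\ell$ has $m2^\ell$ seeds of its own. It contributes to $\hat\mu_i$ the average of $e_i^{(\ell)}-e_i^{(\ell-1)}$ over these seeds. The seeds of level 1 are simulated in every experiment. For $\ell\ge2$, each seed carries metamodels at scales $s_{\ell-1}$ and $s_\ell$, and its contribution is the difference of their predictions.

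Scale $s_\ell$ is used by $\frac32ms_\ell$ seeds. For $a\ge0$,

$$\frac{sa^2}{(a+s)^3}\le2\Big(\frac a{a+s}-\frac a{a+2s}\Big),$$

and the right side sums to at most 2 over the scales. By (10), an experiment uses at most $2m+\frac32m\cdot20\cdot2=62m$ expected replications. In particular, almost surely only finitely many levels contribute to any estimate.

The levels are independent. By (11), the variance of level $\ell$, summed over $i\le n$, is at most $(b/m)\min\{16,20n2^{-\ell}\}$. Summing over $\ell$ gives the stated bound. The means of the levels telescope to $\mu(x_i)$, so the series converges in mean square and the estimator is unbiased. □

## 6 EXAMPLES

The figures in this section are evaluations of the bounds above. We report no numerical experiments.

### 6.1 Equally Correlated Experiments

Suppose that the outputs at $n$ distinct states have unit variances and a common correlation $\varrho$, and that all tolerances equal $\epsilon$. Sample averages need $n/\epsilon^2$ replications, whether the seeds are independent or all common. By symmetry and concavity, equal weights are optimal in (1), so

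$$\mathcal N_n=\frac{\big(\sqrt{1+(n-1)\varrho}+(n-1)\sqrt{1-\varrho}\big)^2}{n\epsilon^2}.$$

Take a year of weekly experiments, with $n=52$, $\varrho=0.99$, and $\epsilon=0.01$. Sample averages need 520,000 replications, and $\mathcal N_n$ is about 29,000. Algorithm 1 with $m=50$ needs fewer than 121,000 in expectation. The 52 means may be entirely unrelated.

### 6.2 A Trigger Probability

Suppose that $G(x,U)\in\{0,1\}$ is nondecreasing in $x\in[0,1]$ and that $\mu$ has Lipschitz constant $\lambda$. An example is a black box that reports whether a catastrophe bond pays in full at trigger level $x$.

Then $\mathbb E[G(x,U)G(y,U)]=\mu(\min(x,y))$. The function $1+\lambda x-\mu(x)$ is nonnegative and nondecreasing, so (A2) holds with $k(x,y)=\min(1+\lambda x,1+\lambda y)$. By (9) and Theorem 4.4, any $n$ questions, in any order, are answered with MSE at most $\epsilon^2$ using at most

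$$\frac{6(1+\lambda)}{\epsilon^2}\Big(1+\frac{1+\log n}{\pi}\Big)^2+2n$$

expected replications. The coefficient of $\epsilon^{-2}$ grows like $\log^2n$ instead of $n$, even though the sample paths are discontinuous.

### 6.3 Smooth Sample Paths

Suppose that the paths have finite mean squared norm in the Sobolev space $H^s([0,1]^d)$, where $s>d/2$. This space has a bounded kernel. After rescaling, Theorem 5.3 gives cumulative MSE $O(\log n)$ along every state sequence. With independent seeds, metamodeling is a nonparametric regression problem, for which the classical MSE rate is $n^{-2s/(2s+d)}$ (Stone 1982).

## 7 CONCLUSIONS AND FUTURE RESEARCH

Under a known covariance bound, the trace formula (1) gives the cost of a sequence of black-box experiments to first order as the tolerances shrink. Algorithm 1 comes within a universal factor of the optimal cost for every kernel and every exogenous state sequence. Foresight, freedom to choose design points, adaptation, and bias together save at most a factor of 8 in worst-case cost.

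Several questions remain. In the limit of small tolerances, the best factor for procedures confined to the current state lies between 3 and 4, and we have not determined it. Corollary 4.6 handles an unknown covariance only asymptotically, so finite-sample guarantees for fitted kernels would be useful. Our analysis ignores the growing cost of storing and updating the metamodels. Finally, removing (A3) would extend the method to optimization, where each state depends on the answers already given.
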